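# A Bipolar Theorem for Variable Ordering Structures with Smooth Cones, and Its Failure for Cones with Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable ordering structures on an open convex subset of $\mathbb R^n$, given by closed convex pointed cones with nonempty interior. We assume that the minimal and the nondominated elements of every set coincide and that domination is transitive. Is such an ordering an intersection of total preorders whose indifference sets are hyperplanes, as a constant cone is an intersection of half-spaces?

The answer is yes if the cones are smooth, with no regularity assumption on the ordering map. It is also yes if they are polyhedral with a fixed number of facets. In general it is no. For $n\ge3$, every domain other than $\mathbb R^n$ carries a counterexample whose cones have $n$ or $n+1$ facets, and another one which has no such representation on any nonempty open convex subset. For smooth cones we also obtain an exact scalarization of the weakly nondominated elements of convex sets.

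**Key Words:** Vector optimization, variable ordering structure, cone-valued map, betweenness, multi-utility representation, scalarization.

**Mathematics subject classifications (MSC 2020):** 90C29, 52A20, 06A06, 91B16.

## 1 Introduction

An ordering map attaches a cone $\mathcal D(y)$ to each point $y$ of the objective space. It defines two binary relations, because a difference $z-y$ can be tested against the cone at $y$ or against the cone at $z$. These lead to the nondominated elements of Yu [12] and to the minimal elements studied by Chen and Yang [2]. Eichfelder [6] develops both notions side by side. She points out that they differ in general and that the relations need not be transitive. We call an ordering map *consistent* if the two relations agree and are transitive.

Our question comes from scalarization. By the bipolar theorem, a constant closed convex cone $K$ satisfies $z-y\in K$ exactly if $l(y)\le l(z)$ for all $l\in K^*$. A family of linear functionals cannot describe a nonconstant ordering in this way. Accordingly, the necessary and the sufficient conditions in [6, Lemmas 3.6 and 3.7] use two different dual cones.

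The natural substitute for a linear functional is a continuous function whose level sets are hyperplanes which need not be parallel. We call it a *betweenness function*. It can be read as a weighted sum whose weights depend on the level. Every ordering map described by a family of such functions is consistent. We ask for the converse.

For closed convex pointed cones with nonempty interior on an open convex set $\Omega\subset\mathbb R^n$, $n\ge2$, we prove the following.

- The converse holds for smooth cones (Theorem 3.3). Continuity of $\mathcal D$ is a consequence here, not an assumption.
- It holds for polyhedral cones with exactly $m$ facets, and then $m$ functions suffice (Theorem 3.4).
- For $n\ge3$ and $\Omega\ne\mathbb R^n$ it fails for polyhedral cones with $n$ or $n+1$ facets. For general cones it can fail near every point (Theorem 4.3).

Scalarizations for variable orderings are treated in [2, 6, 7, 8], but we know of no representation theorem of this kind in that literature. The closest results belong to utility theory. Dekel [4] and Chew [3] characterize *complete* preferences with hyperplanes as indifference sets, and we borrow the word betweenness from this work. For incomplete preferences, linear utilities are obtained from the independence axiom by Aumann [1] and by Dubra, Maccheroni and Ok [5]. This corresponds to a constant cone. Representations by continuous functions of unrestricted shape are given in [9].

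Karni and Zhou [10] treat incomplete weighted utility and mention unpublished work of Safra on families of betweenness functionals. We have not seen that work and cannot compare its axioms with ours. By Theorem 4.3, a representation theorem for arbitrary cones needs more than consistency. In geometry, Papadopoulos and Yamada [11] describe the order induced by a fixed convex body through separating hyperplanes; see Example 2.3.

Section 2 contains the definitions and the proof of continuity. The representation theorems follow in Section 3 and the counterexamples in Section 4. Section 5 gives an application to scalarization and duality.

## 2 Consistent ordering maps and their properties

We first fix the setting and introduce the scalar functions to be used. Then we show that consistency forces regularity.

### 2.1 Variable ordering structure and consistency

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $K^*$ for the cone of linear functionals which are nonnegative on $K$.

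**Assumption 2.1.** *The set $\Omega\subset Y=\mathbb R^n$, $n\ge2$, is nonempty, open and convex. For each $y\in\Omega$ the set $\mathcal D(y)\subset Y$ is a closed convex pointed cone with nonempty interior.*

For $y,z\in\Omega$ we put, as in [6],
$$y\le_1z\iff z-y\in\mathcal D(z),\qquad y\le_2z\iff z-y\in\mathcal D(y).$$
An element $\bar y$ of a set $A\subset\Omega$ is *minimal* if no other $y\in A$ satisfies $y\le_1\bar y$. It is *nondominated* if no other $y\in A$ satisfies $y\le_2\bar y$. The *weak* notions use the interiors of the cones. Sets with two elements show that the minimal and the nondominated elements of every $A\subset\Omega$ coincide if and only if the two relations are equal.

**Definition 2.2.** *The map $\mathcal D$ is* consistent *if $\le_1$ and $\le_2$ are equal and transitive on $\Omega$. We then denote both by $\le$.*

**Example 2.3.** Let $K$ be a closed ball of positive radius which is disjoint from $\Omega$, and let $\mathcal D(y)=\operatorname{cone}(y-K)$. Both $y\le_1z$ and $y\le_2z$ mean that $y\in\operatorname{conv}(K\cup\{z\})$. So $\mathcal D$ is a nonconstant consistent map with circular cones. Up to reversal and closure, this is the order of the timelike Funk geometry in [11].

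### 2.2 Betweenness functions

**Definition 2.4.** *A* betweenness function *is a continuous function $u\colon\Omega\to\mathbb R$ each of whose nonempty level sets is the intersection of $\Omega$ with a hyperplane. A family $\mathcal U$ of real functions* represents *$\mathcal D$ if, for all $y,z\in\Omega$,*
$$y\le_2z\iff u(y)\le u(z)\ \text{ for all }u\in\mathcal U .$$
*We call $\mathcal D$* representable *if some family of betweenness functions represents it.*

On each segment a betweenness function is constant or injective, hence constant or strictly monotone. So $u-u(x)$ has opposite signs on the two sides of the level hyperplane through $x$. Thus there is a unit functional $l_u(x)$, the weight vector at $x$, such that
$$\operatorname{sgn}(u(z)-u(y))=\operatorname{sgn}\,l_u(x)(z-y)\qquad\text{whenever }x\in[y,z]\subset\Omega. \tag{1}$$
In particular, $u$ is both quasiconvex and quasiconcave. We call $u$ *increasing* if $l_u(x)\in\mathcal D(x)^*$ for all $x\in\Omega$.

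**Lemma 2.5.** *Under Assumption 2.1, every representable map is consistent.*

**Proof.** By (1), $\mathcal D(x)=\{d\mid l_u(x)(d)\ge0\text{ for all }u\in\mathcal U\}$. Now (1) with $x=z$ shows that $y\le_1z$ is also equivalent to $u(y)\le u(z)$ for all $u\in\mathcal U$. This relation is transitive. $\square$

### 2.3 Continuity of consistent maps

**Lemma 2.6.** *Suppose that Assumption 2.1 holds and that $\mathcal D$ is consistent. Let $y\in\Omega$, $e\in\mathcal D(y)$ and $z\in\Omega\cap(y+\mathbb Re)$. Then*
$$e\in\mathcal D(z)\qquad\text{and}\qquad\mathcal D(y)+\mathbb Re=\mathcal D(z)+\mathbb Re .$$

**Proof.** Write $z=y+te$ with $t\ne0$. For $t>0$ we have $y\le_2z$, hence $y\le_1z$. For $t<0$ we have $z\le_1y$, hence $z\le_2y$. In both cases $e\in\mathcal D(z)$.

By symmetry and scaling we may now assume that $z=y+e$. For $d\in\mathcal D(z)$ and small $s>0$ we have $y\le z\le z+sd$, so $e+sd\in\mathcal D(y)$. For $d\in\mathcal D(y)$ we have $y-sd\le y\le z$, so $e+sd\in\mathcal D(z)$. $\square$

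A vector $e\in\mathcal D(y)$ is an interior point exactly if $\mathcal D(y)+\mathbb Re=Y$. Hence the two weak optimality notions agree as well.

**Lemma 2.7.** *Suppose that Assumption 2.1 holds and that $\mathcal D$ is consistent. For each $y_0\in\Omega$ there are a neighborhood $U$ of $y_0$, a vector $k$, a linear functional $l_0$ and constants $\rho,L>0$ such that for all $y,z\in U$*
$$k+\rho B\subset\mathcal D(y),\qquad l_0(d)\ge|d|\ \text{ for all }d\in\mathcal D(y), \tag{2}$$
$$l+L\,|y-z|\,l(k)\,l_0\in\mathcal D(y)^*\ \text{ for all }l\in\mathcal D(z)^*. \tag{3}$$

**Proof.** Choose $k$ and $\rho$ with $k+2\rho B\subset\mathcal D(y_0)$ and $y_0\pm k+2\rho B\subset\Omega$. For $y\in y_0+\rho B$ and $k'\in k+\rho B$ we have $y-k'\le y_0\le y+k'$. Transitivity and Lemma 2.6 give $k'\in\mathcal D(y)$.

Next let $y,z\in y_0+\frac\rho2B$ be distinct, let $d\in\mathcal D(y)$ with $|d|=\rho/2$, and put $\delta=|y-z|/\rho\le1$. The vectors $\delta k\pm(y-z)$ lie in $\delta(k+\rho B)$, hence in both cones $\mathcal D(y\pm d)$. Therefore
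$$z-d-\delta k\ \le\ y-d\ \le\ y+d\ \le\ z+d+\delta k ,$$
where all four points belong to $\Omega$. The midpoint of the two outer points is $z$, so $d+\delta k\in\mathcal D(z)$. With $L=2/\rho^2$, homogeneity yields
$$d+L|y-z|\,|d|\,k\in\mathcal D(z)\qquad\text{for all }d\in\mathcal D(y). \tag{4}$$

Choose $l_0$ with $l_0(d)\ge2|d|$ on $\mathcal D(y_0)$. By (4) with $z=y_0$, the second part of (2) holds on a smaller neighborhood $U$. Applying $l\in\mathcal D(z)^*$ to (4) and using (2) gives (3). $\square$

It follows that $y\mapsto\mathcal D(y)^*$ has a closed graph. Moreover, the compact bases $\{l\in\mathcal D(y)^*\mid l(k)=1\}$ depend continuously on $y\in U$ in the Hausdorff metric.

The whole space is a degenerate case, which is the reason for admitting general domains.

**Lemma 2.8.** *Under Assumption 2.1 with $\Omega=Y$, every consistent map is constant, and hence representable.*

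**Proof.** In the proof of Lemma 2.6 we may now let $s\to\infty$. Thus $y\le z$ implies $\mathcal D(y)=\mathcal D(z)$. For $k\in\operatorname{int}\mathcal D(y)$ the map is therefore constant on $y-k+\mathcal D(y)$, which is a neighborhood of $y$. So it is constant on $Y$, and the nonzero elements of the dual cone represent it. $\square$

## 3 Representation results

We begin with smooth cones, for which every supporting hyperplane extends to a betweenness function. For polyhedral cones with a fixed number of facets, we show this for the hyperplanes of the facets.

### 3.1 Smooth cones

A cone is *smooth* if each nonzero boundary point lies on exactly one supporting hyperplane. The main step is to show that a functional stays in the dual cone along its whole level hyperplane.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $\mathcal D$ is consistent with smooth values. If $y,z\in\Omega$, $l\in\mathcal D(y)^*$ and $l(y)=l(z)$, then $l\in\mathcal D(z)^*$.*

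**Proof.** Let $l\neq0$, and put $w=z-y$ and $y_s=y+sw$. The set of all $s\in[0,1]$ with $l\in\mathcal D(y_s)^*$ is closed. So it suffices to show that it contains a right neighborhood of each of its points $s<1$. After moving $y$, we may take this point to be $0$.

Apply Lemma 2.7 at $y$. We may assume that $U$ is an open ball and that $U+\sigma B\subset\Omega$ for some $\sigma>0$. Note that $l(k)>0$. For $x\in U$ define
$$\psi(x)=\min\{c\ge0\mid l+c\,l_0\in\mathcal D(x)^*\}.$$
Then $\psi(y)=0$, and $\psi\le|l|$ by (2). By (3), $\psi$ is Lipschitz continuous with some constant $L'$.

Suppose that $x=y_s\in U$ and $c:=\psi(x)>0$. Put $\tilde l=l+c\,l_0$, so that
$$l(k)\le\tilde l(k)\le l(k)+|l|\,l_0(k).$$
Since $c$ is minimal, $\tilde l$ vanishes at some nonzero $e\in\mathcal D(x)$. We scale $e$ so that $a=x-e\in\Omega$. By smoothness, the closure of the convex cone $\mathcal D(x)+\mathbb Re$ is $\{\tilde l\ge0\}$. Lemma 2.6 therefore gives
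$$\{\tilde l>0\}\subset\mathcal D(a)+\mathbb Re\subset\{\tilde l\ge0\}. \tag{5}$$

Set $c_1=(1+|l_0(w)|)/l(k)$ and $f=w+c_1c\,k$. Since $l(w)=0$, we have
$$0<\tilde l(f)=c\,\bigl(l_0(w)+c_1\tilde l(k)\bigr)\le c_2c$$
with a constant $c_2$ which does not depend on $s$. By (5), $e+\tau f\in\mathcal D(a)$ for all small $\tau>0$. In other words, $x_\tau=x+\tau f\in U$ satisfies $a\le x_\tau$.

Let $d\in\mathcal D(x_\tau)$ be a unit vector. By transitivity $a\le x_\tau+\sigma d$, and so (5) gives
$$0\le\tilde l(x_\tau+\sigma d-a)=\tau\tilde l(f)+\sigma\tilde l(d).$$
As $l_0(d)\ge1$, this shows that $\psi(x_\tau)\le c+\tau c_2c/\sigma$. Moreover, $x_\tau-y_{s+\tau}=\tau c_1c\,k$. Hence, for all small $\tau>0$,
$$\psi(y_{s+\tau})\le(1+C\tau)\,\psi(y_s),\qquad C=c_2/\sigma+L'c_1|k|.$$

Thus the continuous function $s\mapsto\exp(-Cs)\,\psi(y_s)$ has a nonpositive upper right Dini derivative wherever it is positive. It is therefore nonincreasing on every interval on which it is positive. As it vanishes at $0$, it vanishes for all small $s\ge0$. $\square$

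It remains to assemble single hyperplanes into functions. A *cut* is an affine function $\alpha$ with a zero in $\Omega$, whose linear part has norm one and belongs to $\mathcal D(x)^*$ for every zero $x\in\Omega$. If $\mathcal D$ is consistent and $\alpha$ is a cut, then
$$y\le z\ \text{ and }\ \alpha(y)\ge0\quad\Longrightarrow\quad\alpha(z)\ge0. \tag{6}$$
Otherwise $[y,z]$ would contain a zero $x$ of $\alpha$, and $z-y\in\mathcal D(x)$ would give a contradiction.

Write $\Omega_\alpha^\pm=\{x\in\Omega\mid\pm\alpha(x)>0\}$. The following three statements are equivalent:

- $\Omega_\beta^+\subset\Omega_\alpha^+$;
- $\Omega_\alpha^-\subset\Omega_\beta^-$;
- no $x\in\Omega$ satisfies $\alpha(x)<0<\beta(x)$.

We call $\alpha$ and $\beta$ *nested* if they satisfy these statements in one order or the other. A *chain* is a family of pairwise nested cuts.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds and that the zero sets of a chain cover $\Omega$. Then each $x\in\Omega$ is a zero of exactly one member $\alpha_x$ of the chain. There is an increasing betweenness function $u$ such that $l_u(x)$ is the linear part of $\alpha_x$ for all $x\in\Omega$.*

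**Proof.** Two nested affine functions with unit linear parts and a common zero in the open set $\Omega$ are equal. This gives uniqueness.

Let $u(x)$ be the standard Gaussian measure of $\Omega^-_{\alpha_x}$. If $\alpha_x(z)>0$, nestedness forces $\Omega^-_{\alpha_x}\subset\Omega^-_{\alpha_z}$. The difference of these sets contains a half-ball at $z$, so $u(z)>u(x)$. In the same way, $\alpha_x(z)<0$ implies $u(z)<u(x)$. So the level sets of $u$ are the zero sets of the chain, with the required orientation.

If $x_j\to x$, every cluster point of $(\alpha_{x_j})$ vanishes at $x$ and is nested with $\alpha_x$. Hence $\alpha_{x_j}\to\alpha_x$, and dominated convergence gives $u(x_j)\to u(x)$. $\square$

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and that all cones $\mathcal D(y)$ are smooth. Then $\mathcal D$ is consistent if and only if it is representable. In this case, for each $y\in\Omega$ and each unit functional $l\in\mathcal D(y)^*$, there is an increasing betweenness function $u$ with $l_u(y)=l$.*

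**Proof.** One direction is Lemma 2.5, so let $\mathcal D$ be consistent. It suffices to prove the last assertion. Indeed, if $y\not\le z$, then $l(z-y)<0$ for some unit $l\in\mathcal D(y)^*$, and the corresponding $u$ satisfies $u(z)<u(y)$.

By Theorem 3.1, $l(\cdot-y)$ is a cut. By Zorn's lemma it belongs to a maximal chain $\mathcal C$. In view of Lemma 3.2, we only have to show that the zero sets of $\mathcal C$ cover $\Omega$. Assume that no member vanishes at $z\in\Omega$. The sets
$$P=\bigcup_{\beta\in\mathcal C,\ \beta(z)<0}\Omega_\beta^+,\qquad N=\bigcup_{\alpha\in\mathcal C,\ \alpha(z)>0}\Omega_\alpha^-$$
are convex, being nested unions of convex sets. With the convention $\operatorname{cone}\emptyset=\{0\}$, we claim that
$$\mathcal D(z)+\operatorname{cone}(P-z)+\operatorname{cone}(z-N)\ne Y. \tag{7}$$

If (7) fails, there are $d\in\operatorname{int}\mathcal D(z)$, $a\in N$, $b\in P$ and $s,t\ge0$ with
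$$d+s(b-z)+t(z-a)=0, \tag{8}$$
where a term is omitted if the corresponding set is empty. If the last term is zero, then $b\le z$. If the middle term is zero, then $z\le a$. Both contradict (6), so both terms are present.

Choose $\alpha,\beta\in\mathcal C$ with $\alpha(a)<0<\alpha(z)$ and $\beta(z)<0<\beta(b)$. Nestedness gives $\alpha(b)>0$ and $\beta(a)<0$. By (6), the segment $[z,b]$ misses $a-\mathcal D(a)$, and $[a,z]$ misses $b+\mathcal D(b)$. Separation yields unit functionals $l_a\in\mathcal D(a)^*$ and $l_b\in\mathcal D(b)^*$ with
$$l_a(a)\le\min\{l_a(z),l_a(b)\},\qquad\max\{l_b(a),l_b(z)\}\le l_b(b).$$

Consider the compact set
$$\Gamma=\{(x,\tilde l)\mid x\in[a,b],\ \tilde l\in\mathcal D(x)^*,\ |\tilde l|=1,\ \tilde l(b-a)\ge0\}.$$
Its fiber over $x$ is nonempty, because $b\not\le a$ implies $a-b\notin\mathcal D(x)$. The fiber is connected, because it consists of the unit vectors of a pointed convex cone. Hence $\Gamma$ is connected.

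The function $\tilde l(z-x)$ is nonnegative at $(a,l_a)$ and nonpositive at $(b,l_b)$. So it vanishes at some $(x,\tilde l)\in\Gamma$. Then $\tilde l(a)\le\tilde l(z)\le\tilde l(b)$, and $\tilde l\in\mathcal D(z)^*$ by Theorem 3.1. As $\tilde l(d)>0$, applying $\tilde l$ to (8) gives a contradiction. This proves (7).

By (7), some unit functional $l'$ is nonnegative on all three cones. The function $l'(\cdot-z)$ is a cut by Theorem 3.1. It is nonnegative on $P$ and nonpositive on $N$, so it is nested with every member of $\mathcal C$. This contradicts maximality. $\square$

Countably many functions suffice, because the open sets $\{(y,z)\mid u(y)>u(z)\}$ have a countable subfamily with the same union.

### 3.2 Polyhedral cones

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and that each $\mathcal D(y)$ is polyhedral with exactly $m$ facets. Then $\mathcal D$ is consistent if and only if it is represented by $m$ betweenness functions.*

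**Proof.** By Lemma 2.5 we may assume that $\mathcal D$ is consistent. Locally the bases of the dual cones are continuously varying polytopes with $m$ vertices. If $y_j\to y$, the vertices at $y_j$ converge along a subsequence to $m$ points whose convex hull is the base at $y$. These points must be its $m$ vertices. As $\Omega$ is simply connected, the inner unit normals of the facets can thus be labeled as continuous maps $l_1,\dots,l_m$ on $\Omega$.

Fix $i$ and $y$, and put $l=l_i(y)$ and $H=\{z\in\Omega\mid l(z)=l(y)\}$. Take $e$ in the relative interior of the corresponding facet, so short that $a=y-e\in\Omega$. By Lemma 2.6,
$$\mathcal D(a)+\mathbb Re=\mathcal D(y)+\mathbb Re=\{l\ge0\}.$$
So $e$ lies in the relative interior of a facet of $\mathcal D(a)$ with normal $l$. The same is true of $z-a$ for $z\in H$ near $y$. By Lemma 2.6 again, $l$ is a facet normal of $\mathcal D(z)$, and by continuity it equals $l_i(z)$. This argument applies at every point of the closed subset $\{z\in H\mid l_i(z)=l\}$ of $H$. That subset is therefore open, and hence equal to $H$.

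Consequently the functions $\alpha_y=l_i(y)(\cdot-y)$ are cuts, and distinct ones have disjoint zero sets in $\Omega$. Let $\alpha_y\ne\alpha_z$. Then $l_i(x)(z-y)\ne0$ for all $x\in[y,z]$. After exchanging $y$ and $z$ if necessary, this expression is positive, so $\alpha_y(z)>0>\alpha_z(y)$. It follows that $\alpha_z$ is negative on the zero set of $\alpha_y$ in $\Omega$. The convex set $\Omega^+_{\alpha_z}$ misses this zero set and contains points near $z$. So it lies in $\Omega^+_{\alpha_y}$.

We have obtained a chain, and Lemma 3.2 gives a betweenness function $u_i$ with weight vector $l_i$. By (1), $u_1,\dots,u_m$ represent $\mathcal D$. $\square$

The polyhedral case cannot be derived from the smooth one by approximation.

**Example 3.5.** On $\Omega=\{y\in\mathbb R^3\mid y_3>0\}$, the functions $y_1/y_3$, $y_2$ and $y_3$ represent
$$\mathcal D(y)=\{d\mid y_3d_1\ge y_1d_3,\ d_2\ge0,\ d_3\ge0\}.$$
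The functional $l=(1,1,-1)$ takes the same value at $y=(2,0,1)$ and at $z=(0,2,1)$. It lies in the interior of $\mathcal D(y)^*$, but not in $\mathcal D(z)^*=\mathbb R^3_+$. By Theorem 3.1, $\mathcal D$ is not a pointwise Painlevé–Kuratowski limit of consistent maps with smooth values.

## 4 Ordering maps without a representation

When the number of facets changes, a constraint can become redundant along a hypersurface. We show that it may then be dropped on one side without losing consistency. First we need a test which rules out representations, even by a larger class of functions.

**Lemma 4.1.** *Suppose that Assumption 2.1 holds and that $\mathcal D$ is consistent. Let $\mathcal D$ be represented by functions which are both quasiconvex and quasiconcave. Let $l\neq 0$, and suppose that $\mathcal D(y)$ coincides with $\{l\ge0\}$ near some point $e$ with $l(e)=0$. Then $l\in\mathcal D(z)^*$ for all $z\in\Omega$ with $l(z)=l(y)$.*

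**Proof.** Choose $d_j\to e$ with $d_j\notin\mathcal D(y)$. For large $j$ the point $z_j=y+d_j/j$ lies in $\Omega$, and some representing function satisfies $u_j(z_j)<u_j(y)$. The sets $\{u_j\ge u_j(y)\}$ and $\{u_j<u_j(y)\}$ are convex and partition $\Omega$. Let $\alpha_j$ be an affine function with unit linear part $l_j$ which is nonnegative on the first set and nonpositive on the second.

There is no pair $a\le b$ with $\alpha_j(a)>0>\alpha_j(b)$. Also, $l_j(d_j)\le0$ and $\alpha_j(y)\to0$. A subsequence of $(\alpha_j)$ converges to some $\alpha=l'(\cdot-y)$ with $|l'|=1$ and $l'(e)\le0$, and there is no such pair for $\alpha$ either.

Let $z\in\Omega$ be a zero of $\alpha$. Testing with the pairs $z-\delta d\le z+\delta d$, for $d\in\mathcal D(z)$ and small $\delta>0$, shows that $l'\in\mathcal D(z)^*$. For $z=y$, this and $l'(e)\le0$ imply that $l'$ is a positive multiple of $l$. $\square$

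Let $\Pi=\{y\in\mathbb R^3\mid y_3>0\}$. For $t>0$, put $\varphi(s,t)=s$ if $s\ge0$ and $\varphi(s,t)=s/t$ if $s<0$. Then
$$u_1=\varphi(y_1,y_3),\quad u_2=\varphi(y_2,y_3),\quad u_3=y_3,\quad u_4=\varphi(y_1+y_2,y_3)$$
are betweenness functions on $\Pi$. With $s^-=\min\{s,0\}$, their weight vectors are positive multiples of
$$l_1=\Bigl(1,0,-\tfrac{y_1^-}{y_3}\Bigr),\quad l_2=\Bigl(0,1,-\tfrac{y_2^-}{y_3}\Bigr),\quad l_3=(0,0,1),\quad l_4=\Bigl(1,1,-\tfrac{(y_1+y_2)^-}{y_3}\Bigr).$$
We impose the fourth criterion only on the set $G=\{y\in\Pi\mid y_1>y_2\}$:
$$\mathcal E(y)=\begin{cases}\{d\mid l_i(y)(d)\ge0,\ i=1,2,3,4\}&\text{for }y\in G,\\ \{d\mid l_i(y)(d)\ge0,\ i=1,2,3\}&\text{for }y\in\Pi\setminus G.\end{cases}$$
These cones are pointed, contain $\mathbb R^3_+$, and have three or four facets.

**Lemma 4.2.** *The map $\mathcal E$ is consistent on $\Pi$.*

**Proof.** Suppose that $u_i(y)\le u_i(z)$ for $i=1,2,3$, which is necessary for either relation. Then $y\le_2z$ means that $u_4(y)\le u_4(z)$ in case $y\in G$. Similarly, $y\le_1z$ means that this inequality holds in case $z\in G$.

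If exactly one of the two points lies in $G$, then $[y,z]$ contains a point $x$ with $x_1=x_2$. There $l_4(x)=l_1(x)+l_2(x)$. By (1), the inequality $u_4(y)\le u_4(z)$ then holds automatically. So the two relations agree, and the inequality only has to be checked when both points lie in $G$.

Finally, let $x\le y\le z$. The first three functions do not decrease from $x$ to $z$. If $x,z\in G$, then $x\le_2y$ and $y\le_1z$ give $u_4(x)\le u_4(y)\le u_4(z)$. Hence $x\le z$. $\square$

For $t,\varepsilon>0$ consider
$$y^\pm=(\pm\varepsilon t,\mp\varepsilon t,t),\quad e=(\varepsilon/2,-\varepsilon/2,1),\quad d=(-\varepsilon,0,1),\quad l=(1,1,0). \tag{9}$$
The definition gives
$$\mathcal E(y^+)=\{v\mid v_1\ge0,\ v_2\ge-\varepsilon v_3,\ v_3\ge0,\ v_1+v_2\ge0\},$$
$$\mathcal E(y^-)=\{v\mid v_1\ge-\varepsilon v_3,\ v_2\ge0,\ v_3\ge0\}.$$
So $\mathcal E(y^+)$ coincides with $\{l\ge0\}$ near $e$, and $l(e)=0$. We have $l(y^+)=l(y^-)$, but $d\in\mathcal E(y^-)$ and $l(d)<0$. Thus the conclusion of Lemma 4.1 fails. As $\varepsilon\to0$, the points $y^\pm$ tend to $(0,0,t)$, and both $e$ and $d$ tend to $(0,0,1)$.

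**Theorem 4.3.** *Let $n\ge3$, and let $\Omega\ne\mathbb R^n$ be nonempty, open and convex.*

**(a)** *There is a consistent map on $\Omega$ which satisfies Assumption 2.1, whose values are polyhedral with $n$ or $n+1$ facets, and which is not representable.*

**(b)** *There is a consistent map on $\Omega$ which satisfies Assumption 2.1 and is not representable on any nonempty open convex subset of $\Omega$.*

*Both statements remain true if arbitrary functions which are quasiconvex and quasiconcave are admitted in place of betweenness functions.*

**Proof.** (a) Choose affine coordinates such that $\Omega\subset\{y_3>0\}$ and $\Omega$ contains a point with $y_1=y_2=0$. The map
$$\mathcal D(y)=\mathcal E(y_1,y_2,y_3)\times\mathbb R^{n-3}_+$$
is consistent by Lemma 4.2. Use the data (9) near the chosen point, appending ones to $e$ and zeros to $d$ and $l$. Lemma 4.1 excludes a representation.

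(b) We may assume that $\Omega\subset\{y_n>0\}$. Let $(y^j)$ be dense in $\Omega$, and let $B'$ be the closed unit ball of $\mathbb R^{n-1}$. We place one copy of $\mathcal E$ at each $y^j$, acting on its own small part of a circular cone.

Choose pairwise disjoint caps
$$Z_j=\{v\in B'\mid\theta_j\cdot v\ge c_j\},\qquad|\theta_j|=1,\quad\tfrac12<c_j<1 .$$
Choose numbers $c_j'\in(c_j,1)$ and nonzero vectors $\eta_j\perp\theta_j$ with $|\eta_j|<c_j'-c_j$. Put $w_j=c_j'\theta_j\in\operatorname{int}Z_j$. Define linear surjections $T_j\colon\mathbb R^{n-1}\times\mathbb R\to\mathbb R^3$ by
$$T_j(v,r)=\bigl((\eta_j-\theta_j)\cdot(v-rw_j),\ (-\eta_j-\theta_j)\cdot(v-rw_j),\ r\bigr).$$
Then $T_j(w_j,1)=(0,0,1)$. The first two components of $T_j(v,1)$ are $c_j'-\theta_j\cdot v\pm\eta_j\cdot v$, and so
$$T_j(v,1)\in\mathbb R^3_+\qquad\text{for all }v\in B'\setminus Z_j. \tag{10}$$

The affine maps $\Phi_j(y)=T_j(y-y^j)+(0,0,y^j_n)$ send $\Omega$ into $\Pi$. Set
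$$\mathcal D(y)=\operatorname{cone}(B'\times\{1\})\cap\bigcap_jT_j^{-1}\bigl(\mathcal E(\Phi_j(y))\bigr).$$
These cones are closed, convex and pointed. By (10) they contain $\frac12B'\times\{1\}$, so Assumption 2.1 holds. Each of the two relations of $\mathcal D$ is the intersection of a constant cone order with the pullbacks of the order of $\mathcal E$. Hence $\mathcal D$ is consistent.

Since the caps are disjoint, (10) also shows that $\mathcal D(y)$ coincides with $T_j^{-1}(\mathcal E(\Phi_j(y)))$ on a neighborhood of $(w_j,1)$ which does not depend on $y$. Let $S_j$ be a linear right inverse of $T_j$ with $S_j(0,0,1)=(w_j,1)$. Take $t=y^j_n$ and a small $\varepsilon$ in (9), and consider
$$y^j+S_j\bigl(y^\pm-(0,0,t)\bigr),\qquad S_je,\qquad S_jd,\qquad l\circ T_j .$$
These data violate the conclusion of Lemma 4.1, and the two points are arbitrarily close to $y^j$. Every nonempty open subset of $\Omega$ contains some $y^j$. $\square$

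Since every pointed closed convex cone with interior in the plane has two facets, Lemma 2.8 and Theorems 3.4 and 4.3 give the following.

**Corollary 4.4.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be nonempty, open and convex. All consistent maps on $\Omega$ which satisfy Assumption 2.1 are representable if and only if $n=2$ or $\Omega=\mathbb R^n$.*

## 5 Scalarization and duality

For smooth cones, one family of scalar problems gives conditions which are both necessary and sufficient. This family depends neither on the feasible set nor on the candidate solution. We use the weak version of the dual set $Q$ of [6, Section 5.1],
$$Q_w=\Omega\setminus\bigcup_{a\in A}\bigl(a+\operatorname{int}\mathcal D(a)\bigr).$$
The set $A\cap Q_w$ consists of the weakly nondominated elements of $A$.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and that $\mathcal D$ is consistent with smooth values. Let $\mathcal U$ be the set of all increasing betweenness functions. For every nonempty convex set $A\subset\Omega$,*
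$$Q_w=\bigcup_{u\in\mathcal U}\Bigl\{y\in\Omega\ \Big|\ u(y)\le\inf_{a\in A}u(a)\Bigr\}.$$
*In particular, $\Omega\setminus Q_w$ is convex, and $\bar y\in A$ is weakly nondominated if and only if it minimizes some $u\in\mathcal U$ over $A$.*

**Proof.** By Lemma 2.6, $y\in Q_w$ holds exactly if $A$ misses $y-\operatorname{int}\mathcal D(y)$. By separation, this is equivalent to the existence of a unit functional $l\in\mathcal D(y)^*$ with $l(y)\le l(a)$ for all $a\in A$. By Theorem 3.3, the unit functionals in $\mathcal D(y)^*$ are exactly the weight vectors $l_u(y)$ with $u\in\mathcal U$. Now (1) gives the formula. The complement of $Q_w$ in $\Omega$ is the intersection of the convex sets $\{u>\inf_Au\}$. $\square$

## 6 Outlook

In the smooth case our proof obtains the representing functions from Zorn's lemma, and a construction suitable for numerical use would be of interest. Infinite-dimensional objective spaces and cones with empty interior are not treated here. It also remains open whether every consistent polyhedral map can be built from betweenness functions by intersections and by the switching used in Lemma 4.2.
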